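\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,float,algorithm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\Pn}{\mathbf{P}_n}
\newcommand{\FB}{\mathcal{F}_B}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{\bf\large The Exact Trade-off Between Computation and Accuracy\\ in Feature Selection with Tensor Product Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A tensor product kernel with one weight per feature can represent interactions of every order. Learning the weights is a nonconvex problem, and it has been unclear what a polynomial-time method can guarantee. We study regression functions in the unit ball of the kernel space, for unknown weights of bounded $l_1$-norm, with no sparsity or heredity assumption and no bound on the order of interactions. With $n$ observations, $p\ge n$ features and unlimited computation, the minimax squared error is of order $(\log p/n)^{1/2}$. For spline kernels of degree $D$, independent features and constant noise variance, we give for every integer $k\ge1$ an algorithm with running time $p^k\operatorname{poly}(n)$ and squared error of order
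\[
(\log p/n)^{\frac{k+1}{2(k+1+D)}} .
\]
It selects no noise feature, and it selects every feature whose importance exceeds a constant times $(\log p/n)^{(k+2)/\{2(k+1+D)\}}$. We prove that both rates are optimal, up to constants, among statistical query algorithms that make $o(p^{k+1}/n)$ queries. In that model, each additional power of $p$ therefore improves the prediction rate by a known amount, and the minimax exponent is approached but never reached. For the Gaussian kernel, no polynomial number of queries gives uniform consistency.
\end{abstract}

\section{Introduction}

Studies in genomics and imaging often record far more features than subjects, and the outcome may depend on these features through interactions that produce no main effect. A selection method for such data should allow interactions of any order, need a sample size only logarithmic in the dimension $p$, and run in polynomial time. The difficulty is to meet all three requirements at once.

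Convex methods such as COSSO \citep{lin} and sparse additive models \citep{spam} are efficient because they fix the order of interactions in advance. Without such a restriction, \citet{cd} found the sample sizes at which nonparametric selection is possible, but their procedure searches over subsets of features.

Kernel methods replace this search by continuous optimization of feature weights \citep{allen}. \citet{ywz} proposed the kernel $\prod_j\{1+\lambda_j\kappa(x_j,\widetilde x_j)\}$, with a Gaussian $\kappa$ and an $l_1$-type penalty on $\lambda$, so that $p$ parameters govern all $2^p$ interactions. For known weights, such spaces are classical in numerical analysis \citep{sw}; related methods that learn the weights include those of \citet{skim} and \citet{dw}. \citet{ywz} showed that some local minimizer of their criterion has the oracle property, but not that an algorithm can find it. For related kernels, \citet{rlj} showed that population stationary points recover main effects, and recover an interacting feature once its partners are active. \citet{zhu} analyzed iteratively reweighted kernel machines with sample sizes polynomial in $p$. These results do not give an efficient method for the whole class of functions that the penalized criterion is designed to learn.

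Another line of work uses the squared outcome to expose interactions. \citet{apvz} learned exactly sparse polynomials in this way, and \citet{jl} and \citet{ip} developed screening rules based on second moments. On the negative side, \citet{jms} characterized the statistical query complexity of recovering a fixed function of a fixed number of features. Their constants depend on the function, so the characterization does not give a rate of convergence over a class.

In this paper, we determine how accurately the class behind the method of \citet{ywz} can be learned at every polynomial budget. For spline kernels, we give an algorithm that sets the kernel weights in closed form from the squared residuals. An entropy inequality shows that these weights locate a fixed fraction of the remaining error within a list of polynomial length. We then prove matching lower bounds, for both prediction and selection, by constructing functions whose first two conditional moments given any $k$ features are nearly constant. To our knowledge, these are the first polynomial-time rates for this class and the first sharp description of its computational limits. The algorithm assumes independent features and constant noise variance. The lower bounds are unconditional, but they concern statistical query algorithms.

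Section 2 describes the model and the algorithm. Section 3 gives two preliminary theorems and then the main results. Section 4 applies them to the choice of kernel, and Section 5 discusses their limits. The main results are proved in the Appendix.

\section{Method}

We observe $n$ independent copies of $(X,Y)$, where $X\in[-1,1]^p$, $p\ge3$ and $Y=f_0(X)+e$. Write $\Pn$ for the empirical mean, $\|\cdot\|$ for the $L_2$-norm under the law of $X$, and $\epsilon_n=(\log p/n)^{1/2}$. Let $\kappa$ be a continuous positive semidefinite kernel on $[-1,1]$ with $\kappa(x,x)\le1$. Let $\|\cdot\|_\lambda$ be the norm of the reproducing kernel Hilbert space (RKHS) of
\[
\kappa_\lambda(x,\widetilde x)=\prod_{j=1}^p\{1+\lambda_j\kappa(x_j,\widetilde x_j)\}.
\]
For a fixed $B>0$, we study the class
\[
\FB=\Big\{f:\ \|f\|_\lambda\le1\text{ for some }\lambda\ge0\text{ with }\textstyle\sum_j\lambda_j\le B\Big\}.
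\]
Its members satisfy $|f|\le e^{B/2}$ and may depend on all $p$ features. The importance of feature $j$ is $I_j(f)=E\Var\{f(X)\mid X_{-j}\}$, and $S_0=\{j:I_j(f_0)>0\}$.

Let $V$ be the sum of the constants and the RKHS of $\kappa$. We call $\kappa$ a \emph{spline kernel of degree} $D\ge1$ if $V$ contains all polynomials of degree at most $D$ and consists of continuous piecewise polynomials of degree at most $D$ with a fixed finite set of knots. An example is $\kappa(x,y)=\sum_aB_a(x)B_a(y)$ for a B-spline basis $(B_a)$. Let $W$ be the span of all products of two members of $V$.

The algorithm is for spline kernels and independent features. Under the law of $X_j$, let $\psi_{j0}=1,\psi_{j1},\dots,\psi_{jd}$ be an orthonormal basis of $V$, and let $1,\zeta_{j1},\zeta_{j2},\dots$ be one of $W$. Both come from Gram--Schmidt orthonormalization of fixed bases. If the law of $X_j$ is unknown, its empirical law is used. For $\alpha\in\{0,\dots,d\}^p$, let $S(\alpha)=\{j:\alpha_j\ne0\}$ and $|\alpha|=|S(\alpha)|$, and put
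\[
\psi_\alpha(x)=\prod_j\psi_{j\alpha_j}(x_j),\qquad
\lambda^\alpha=\prod_{j\in S(\alpha)}\lambda_j,\qquad
\beta_\alpha=E(f_0\psi_\alpha),\qquad
\widehat\beta_\alpha=\Pn(Y\psi_\alpha).
\]
Each coefficient is easy to estimate. The problem is to decide which of the $(d+1)^p$ coefficients to examine. For this purpose, define for $r,g\in V^{\otimes p}$
\[
H_j(r)=\big[\Var E\{r(X)^2\mid X_j\}\big]^{1/2},\qquad
\widehat H_j(g)=\Big[\sum_a\big(\Pn\{Y-g(X)\}^2\zeta_{ja}(X_j)\big)^2\Big]^{1/2}.
\]
Since $E(r^2\mid X_j)\in W$, the population version of $\widehat H_j(g)$ equals $H_j(f_0-g)$ when the noise variance is constant.

\begin{algorithm}[H]
\caption{Reweighting the kernel by squared residuals}
\textbf{Input:} an integer $k\ge1$, a tolerance $\epsilon$, and constants $\Gamma,C_1,C_2$.

\textbf{Initialize} $\mathcal A=\emptyset$, $g=0$ and $\rho=e^B$. \textbf{Repeat:}
\begin{itemize}
\item[(i)] Let $G=\{j:\widehat H_j(g)>2\epsilon\}$. Stop if $\rho\le C_1\epsilon^{(k+1)/(k+1+D)}$.
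\item[(ii)] Set $\widehat\lambda_j=\{\widehat H_j(g)/(C_2\rho)\}^2$ for $j\in G$.
\item[(iii)] Add to $\mathcal A$ every $\alpha$ with $S(\alpha)=T\cup U$, where $T\subset G$, $\prod_{j\in T}\widehat\lambda_j\ge\epsilon^{3D}$ and $|U|\le k$.
\item[(iv)] Set $g=\sum_{\alpha\in\mathcal A}\operatorname{sign}(\widehat\beta_\alpha)\,(|\widehat\beta_\alpha|-\Gamma^{|\alpha|}\epsilon)_+\,\psi_\alpha$, and replace $\rho$ by $0.9\rho$.
\end{itemize}
\textbf{Output:} $\widehat f=g$ and $\widehat S=G\cup\{j:g\text{ depends on }x_j\}$.
\end{algorithm}

\noindent\textbf{Remark 1.} The sets $T$ index the large terms in the expansion of $\kappa_{\widehat\lambda}$, and their size may grow with $n$. The integer $k$ limits only the number of undetected features in a term. It does not limit the order of the fitted interactions.

\medskip
\noindent\textbf{Remark 2.} \citet{ywz} penalize a weight only when it is below half of its upper bound. The rest of their criterion, minimized over $f$, is nonincreasing in each weight, so placing all weights at the upper bound is globally optimal. This is why we define $\FB$ by the untruncated $l_1$-norm.

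\section{Theoretical Properties}

We use the following conditions.

\medskip
\noindent(C1). $f_0\in\FB$, $E(e\mid X)=0$, and $E\exp(e^2/M^2)\le2$ for a fixed $M\ge4$.

\noindent(C2). $E(e^2\mid X)$ is a constant, which need not be known.

\noindent(C3). The features are independent, and each has a density at least $c_X$ on $[-1,1]$, for a fixed $c_X\in(0,1/2]$.

\medskip
Throughout, $c$ and $C$ denote positive constants that depend only on $\kappa,B,M,c_X$ and $k$. In Theorems 2 and 3, they depend on $\kappa$ only through $V$. For lower bounds we use the outcome
\begin{equation}\label{three}
P(Y=\pm2\mid X)=\{1\pm f(X)\}^2/8,\qquad P(Y=0\mid X)=\{3-f(X)^2\}/4,
\end{equation}
where $|f|\le1/2$. It has conditional mean $f$ and conditional variance one, its noise satisfies (C1) and (C2), and all three probabilities are at least $1/32$.

We also use standard facts about kernels \citep{aron}. Write $\kappa'\preceq\kappa''$ if the difference $\kappa''-\kappa'$ is positive semidefinite. Products preserve this order, and the larger kernel has the smaller RKHS norm. For a kernel $\sum_ia_i\phi_i\otimes\phi_i$, the squared norm of $f$ is the minimum of $\sum_ib_i^2/a_i$ over all expansions $f=\sum_ib_i\phi_i$.

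The first theorem gives the benchmark for unlimited computation. Its proof adapts the arguments of \citet{cmr} and \citet{rwy}.

\begin{theorem}
\begin{enumerate}
\item[(i)] Under (C1), for any $\kappa$ and any law of $X$, a least squares estimator $\widetilde f$ over $\FB$ satisfies $E\|\widetilde f-f_0\|^2\le C\epsilon_n$.
\item[(ii)] Let $X$ be uniform, let $V$ contain a nonconstant function, and suppose that $p\ge n$ and $\epsilon_n\le c$. Every estimator has risk at least $c\epsilon_n$ for some distribution satisfying (C1)--(C3).
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Fix points $x_i$ and numbers $w_i$, let $\bar w^2=n^{-1}\sum_iw_i^2$, and let $\sigma_i$ be independent random signs. Let $\Phi_S$ be the feature map of $\prod_{j\in S}\kappa(x_j,\widetilde x_j)$, and let $Z_S$ be the Hilbert space norm of $n^{-1}\sum_i\sigma_iw_i\Phi_S(x_i)$. We have $EZ_S\le\bar w/\sqrt n$, so the bounded differences inequality gives $P\{Z_S>\bar w(1+\sqrt{2t})/\sqrt n\}\le e^{-t}$. There are at most $p^s$ sets of size $s$. Hence $Z=\max_S2^{-|S|/2}Z_S$ has mean at most $C\bar w\epsilon_n$. Moreover,
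\[
\sup_{f\in\FB}\Big|\frac1n\sum_i\sigma_iw_if(x_i)\Big|
=\sup_\lambda\Big(\sum_SZ_S^2\prod_{j\in S}\lambda_j\Big)^{1/2}\le e^BZ .
\]
The definition of $\widetilde f$ implies
\[
\|\widetilde f-f_0\|^2\le\sup_{f\in\FB}\big|\Pn(f-f_0)^2-\|f-f_0\|^2\big|+4\sup_{f\in\FB}|\Pn ef|.
\]
Symmetrize both terms. The result follows by using the contraction inequality and $w_i=1$ for the first, and $w_i=e_i$ for the second.

(ii) Take a nonconstant $\phi$ in the RKHS of $\kappa$, and let $s=\lceil1/\epsilon_n\rceil$. For $|S|=s$, put $f_S=as^{-1}\sum_{j\in S}\phi(x_j)$. With weights $B/s$ on $S$, we have $f_S\in\FB$ and $|f_S|\le1/2$ for a small constant $a$. Also $\|f_S-f_{S'}\|^2=a^2s^{-2}|S\triangle S'|\Var\phi(X_1)$. Since $s\le2\sqrt p$, the Varshamov--Gilbert bound gives at least $\exp(cs\log p)$ sets with pairwise $|S\triangle S'|\ge s/2$. Under (\ref{three}), the Kullback--Leibler divergences between the samples are at most $Ca^2n/s\le Ca^2s\log p$. For small $a$, Fano's inequality gives risk at least $c/s$.
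\end{proof}

The second theorem describes the spline space. Its second part shows that the marginal score $H_j$ determines the importance $I_j$ up to a power.

\begin{theorem}
Let $\kappa$ be a spline kernel of degree $D$, and assume (C3).
\begin{enumerate}
\item[(i)] Suppose that $\|f_0\|_\lambda\le1$ and $\sum_j\lambda_j\le B$. Then, with $0/0=0$, for every $t>0$,
\begin{equation}\label{coef}
\sum_\alpha\beta_\alpha^2/\lambda^\alpha\le e^B,\qquad
\sum_\alpha t^{|\alpha|}|\beta_\alpha|\le e^{B(1+dt^2)/2}.
\end{equation}
\item[(ii)] If $r\in V^{\otimes p}$ and $\|r\|^2\le\rho$, then for every $j$,
\begin{equation}\label{holder}
c\{I_j(r)/\rho\}^{D}\le H_j(r)/\rho\le C\{I_j(r)/\rho\}^{1/2}.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The matrix of $\kappa$ in the basis $(\psi_{ja})$ is positive semidefinite with trace $E\kappa(X_j,X_j)\le1$. Therefore
\[
1+\lambda_j\kappa\preceq1+\lambda_j\sum_{a\ge0}\psi_{ja}\otimes\psi_{ja}
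\preceq(1+\lambda_j)\Big(1+\lambda_j\sum_{a\ge1}\psi_{ja}\otimes\psi_{ja}\Big).
\]
Multiplying over $j$ proves the first bound. The second follows from the Cauchy--Schwarz inequality and $\sum_\alpha t^{2|\alpha|}\lambda^\alpha=\prod_j(1+dt^2\lambda_j)$.

(ii) Regard $\gamma(x)=\rho^{-1/2}r(x,\cdot)$ as a curve in the $L_2$-space of $X_{-j}$, whose norm we write as $|\cdot|$. Then $E|\gamma(X_j)|^2\le1$, and
\[
\iota:=I_j(r)/\rho=E|\gamma-E\gamma|^2,\qquad h:=H_j(r)/\rho=(\Var|\gamma|^2)^{1/2}.
\]
Norms on $V$ are equivalent, uniformly under (C3), so $\sup_x|\gamma(x)|\le C$. Thus $\big||\gamma|^2-|E\gamma|^2\big|\le C|\gamma-E\gamma|$, which gives $h\le C\iota^{1/2}$.

For the other inequality we may assume $h\le1$, since $\iota\le1$. On each knot interval, $\gamma$ agrees with a vector-valued polynomial $\gamma_*$ of degree at most $D$. The real polynomial $|\gamma_*|^2-E|\gamma|^2$ has degree at most $2D$, and norm equivalence bounds its coefficients by $Ch$. Hence $|\gamma_*|\le C$ on $[-R,R]$ whenever $R\ge1$ and $hR^{2D}\le1$. Markov's inequality for derivatives of polynomials, applied in each direction, gives $|\gamma_*'|\le C/R$ there. As $\gamma$ is continuous, it is Lipschitz with constant $Ch^{1/(2D)}$. Consequently $\iota\le Ch^{1/D}$.
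\end{proof}

To state the main results, we recall the statistical query model \citep{kearns} in the form used by \citet{jms}. Let $P_0$ be the law under which $X$ and $Y$ are independent and have their true marginal laws. An algorithm chooses functions $\phi(x,y)$, adaptively and possibly at random. For each one, an oracle with \emph{tolerance} $\tau$ returns a number within $\tau\|\phi\|_{L_2(P_0)}$ of $E\phi(X,Y)$. Computation between queries is unrestricted. The tolerance that corresponds to $n$ observations and polynomially many queries in $p$ is of order $\epsilon_n$.

\begin{theorem}
Let $\kappa$ be a spline kernel of degree $D$, let $k\ge1$, and assume (C1)--(C3). There are constants $\Gamma,C_0,C_1,C_2$ such that, if $\epsilon_n\le c$, Algorithm 1 with $\epsilon=C_0\epsilon_n$ has the following properties with probability at least $1-1/p$.
\begin{enumerate}
\item[(a)] $\|\widehat f-f_0\|^2\le C\epsilon_n^{(k+1)/(k+1+D)}$.
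\item[(b)] $\big\{j:I_j(f_0)>C\epsilon_n^{(k+2)/(k+1+D)}\big\}\subset\widehat S\subset S_0$.
\item[(c)] It uses at most $Cp^kn^{3(D+1)/2}\log^2n$ arithmetic operations.
\end{enumerate}
If the marginal laws are known and the empirical means are replaced by queries with tolerance $\tau\le c$, then (a) and (b) hold with $\tau$ in place of $\epsilon_n$, and at most $Cp^k\tau^{-3D-2}$ queries are made.
\end{theorem}

\begin{theorem}
Let $X$ be uniform on $[-1,1]^p$, and let $k\ge1$, $0<\tau\le1$ and $p\ge C/\tau$. Consider any algorithm that makes at most $c\tau^2p^{k+1}$ queries with tolerance $\tau$ and returns $(\widehat f,\widehat S)$.
\begin{enumerate}
\item[(a)] If $\kappa$ is a spline kernel of degree $D$, there are a distribution satisfying (C1)--(C3) and an oracle for it such that
\[
\min_{j\in S_0}I_j(f_0)\ge c\tau^{(k+2)/(k+1+D)}
\]
and yet, with probability at least $3/4$,
\[
\widehat S\ne S_0\qquad\text{and}\qquad\|\widehat f-f_0\|^2\ge c\tau^{(k+1)/(k+1+D)}.
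\]
When $D\le k+1$, the noise can be taken standard normal and independent of $X$.
\item[(b)] If $\kappa$ is a Gaussian kernel with any fixed bandwidth, the first assertion of (a) holds with both powers of $\tau$ replaced by one.
\end{enumerate}
\end{theorem}

Theorem 3(b) is an oracle property of the computed estimator: $\widehat S=S_0$ as soon as all important features exceed the stated level. In ultra-high dimension, the two query counts above are $p^{k+o(1)}$ and $p^{k+1-o(1)}$, which gives the following.

\begin{corollary}
Let $\kappa$ be a spline kernel of degree $D$, and let $X$ be uniform. Suppose that $\log n=o(\log p)$ and $\log p=o(n)$. Fix $a\in(k,k+1)$ for an integer $k\ge1$. Among algorithms making at most $p^a$ queries with tolerance $\epsilon_n$, the minimax squared error under (C1)--(C2) and the smallest importance that guarantees exact selection have the respective orders
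\[
(\log p/n)^{\frac{k+1}{2(k+1+D)}}\qquad\text{and}\qquad(\log p/n)^{\frac{k+2}{2(k+1+D)}}.
\]
\end{corollary}

The exponents have a simple interpretation. Interactions of order $k+1$ among $N$ features with weights of order $1/N$ can carry variance $N^{-(k+1)}$. Each feature has relative importance $1/N$, so (\ref{holder}) guarantees a score of only $N^{-(k+1+D)}$. Equating this score with the tolerance gives both rates. For Theorem 3, the main task is to list the important interactions without knowing $\lambda$. For Theorem 4, it is to hide this much variance from all sets of $k$ features at once while staying inside $\FB$.

\section{Application to the Choice of Kernel}

Table 1 lists the exponents for three kernels, each of which defines its own class $\FB$. The three classes have the same minimax rate but very different computational costs. For linear splines, time $O(pn^3\log^2n)$ already gives the rate $(\log p/n)^{1/3}$. For the Gaussian kernel, no method that uses polynomially many queries of inverse polynomial tolerance is uniformly consistent.

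\begin{table}[H]
\centering
\caption{Optimal Exponent of $\log p/n$ in the Setting of Corollary 1}
\begin{tabular}{lcccc}
\toprule
Kernel & $k=1$ & $k=2$ & $k=3$ & Unlimited computation\\
\midrule
Linear spline & $1/3$ & $3/8$ & $2/5$ & $1/2$\\
Cubic spline & $1/5$ & $1/4$ & $2/7$ & $1/2$\\
Gaussian & $0$ & $0$ & $0$ & $1/2$\\
\bottomrule
\end{tabular}
\end{table}

The Gaussian kernel is usually chosen because its RKHS is dense. The next result shows that denseness is compatible with efficient learning.

\begin{corollary}
There is a kernel $\kappa$, with RKHS dense in $C[-1,1]$, that has the following property. Under (C1)--(C3), for every $k\ge1$ and $\epsilon_n\le c$, an estimator computable in time $O(p^kn^3\log^3n)$ satisfies $\|\widehat f-f_0\|^2\le\epsilon_n^{(k+1)/(k+2)}\log n$ with probability at least $1-1/p$.
\end{corollary}

\begin{proof}
Let $V_l$ be the space of linear splines on $2^l$ equal intervals, with B-spline kernel $\kappa_l$. Set $\kappa=\sum_{l\ge1}\omega_l\kappa_l$, where $\omega_1\le1/2$ and $0<\omega_{l+1}\le\omega_l/2$. Its RKHS contains every $V_l$, so it is dense. The partial sum $\kappa^{(l)}$ is a spline kernel with space $V_l$. The kernel $\kappa_\lambda-\kappa^{(l)}_\lambda$ is positive semidefinite with diagonal at most $2Be^B\omega_{l+1}$. Hence $f_0$ is within $(2Be^B\omega_{l+1})^{1/2}$, uniformly, of a member of the class defined by $\kappa^{(l)}$.

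Choose $l$ with $\omega_{l+1}\le\epsilon_n^2<\omega_l$, and run Algorithm 1 with $V_l$. By Step 4 of Appendix A, Theorem 3(a) and (c) apply, with constants $C$ and $1/c$ that do not depend on the $\omega$'s. We may round $B$, $M$ and $1/c_X$ up to integers. Take $\omega_l$ so small that those constants are at most $\log(1/\omega_l)$ whenever $B,M,1/c_X,k\le l$. Since $l\to\infty$ as $\epsilon_n\to0$, and since $\epsilon_n\le1/\log(1/\omega_l)$ and $\log(1/\omega_l)\le\log n$, the result follows.
\end{proof}

\section{Discussion}

With spline factors, the weighted tensor product model can be learned in polynomial time, with interactions of all orders, at a rate whose exponent is arbitrarily close to the minimax exponent. In the statistical query model, we have determined the loss at each polynomial budget up to a constant factor.

Condition (C2) cannot be dropped. If $Y=\pm1$ has conditional mean $ax_1\cdots x_{k+1}$ for a small constant $a$, then Lemma 3 below bounds the error away from zero for every spline kernel. Theorem 3 therefore has no analogue for classification in that model.

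Three questions remain. We do not know the trade-off for dependent features, nor whether independent normal noise permits faster rates when $D>k+1$. Also, Theorem 4 counts queries, and fast matrix multiplication can evaluate many correlations together \citep{valiant}, so the best exponent of $p$ for unrestricted algorithms may be smaller. Finally, our constants grow quickly with $B$ and the number of knots, and we have not studied the algorithm numerically.

\appendix
\section{Proof of Theorem 3}

Put $K=k+1$ and $L=\log(1/\epsilon)$. Fix $\lambda$ as in Theorem 2(i), and choose $\Gamma\ge2$ so that all $|\psi_{ja}|\le\Gamma/2$. Call $g=\sum_\alpha g_\alpha\psi_\alpha$ \emph{shrunken} if every $g_\alpha$ lies between $0$ and $\beta_\alpha$. By (\ref{coef}), such functions are uniformly bounded. The marginal laws are assumed known until Step 4.

\medskip
\noindent\emph{Step 1: accuracy of the estimates.} We claim that, with probability at least $1-1/(2p)$,
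\begin{equation}\label{acc}
|\widehat\beta_\alpha-\beta_\alpha|\le\Gamma^{|\alpha|}\epsilon,\qquad
|\widehat H_j(g)-H_j(f_0-g)|\le\epsilon
\end{equation}
for all $\alpha$, all $j$ and all shrunken $g$.

Consider the variables $Y^2$, $Y\psi_\alpha$, $Y^2\zeta_{ja}$, $Y\psi_\alpha\zeta_{ja}$ and $\psi_\alpha\psi_{\alpha'}\zeta_{ja}$. Let $s$ be the total size of the multi-indices that appear in one of them. There are at most $(Cp)^{s+1}$ variables with a given $s$, and each has subexponential norm at most $C(\Gamma/2)^s$. By Bernstein's inequality and a union bound, with the stated probability each empirical mean has error at most
\[
C(\Gamma/2)^s(s+1)\epsilon_n\le C\Gamma^s\epsilon_n .
\]
Expanding $(Y-g)^2$ then bounds the error of $\widehat H_j(g)$ by $C\epsilon_n(1+\sum_\alpha\Gamma^{|\alpha|}|\beta_\alpha|)^2$. By (\ref{coef}), the claim holds for large $C_0$.

In the query model, $Y\psi_\alpha$ and $(Y-g)^2\zeta_{ja}$ have $L_2(P_0)$-norm at most $C$. Thus (\ref{acc}) holds with $\epsilon=C_0\tau$ for all requested quantities. Steps 2 and 3 use the data only through (\ref{acc}).

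\medskip
\noindent\emph{Step 2: each round reduces the error.} Under (\ref{acc}), soft thresholding makes every fit shrunken, as in \citet{donoho}. Let $r=f_0-g$, so that $|r_\alpha|\le|\beta_\alpha|$. We show by induction that $\|r\|^2\le\rho$ at the start of each round. This holds initially because $|f_0|\le e^{B/2}$.

Consider a round in which the algorithm does not stop, so that $\rho>C_1\epsilon^{K/(K+D)}\ge C_1\epsilon$. Using the residual at the start of the round, define
\[
\pi(\alpha)=r_\alpha^2/\rho,\qquad \iota_j=\pi\{\alpha:j\in S(\alpha)\}=I_j(r)/\rho .
\]
The measure $\pi$ has total mass at most one. We divide the error after the round into three parts.

First, the coefficients in the updated list $\mathcal A$ have errors at most $\min(|\beta_\alpha|,2\Gamma^{|\alpha|}\epsilon)$. Their squared errors sum to at most $2\epsilon\sum_\alpha\Gamma^{|\alpha|}|\beta_\alpha|$, which is at most $\rho/10$ for large $C_1$. For $\alpha\notin\mathcal A$, the residual coefficient is unchanged, and either
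\[
\text{(I)}\quad|S(\alpha)\setminus G|\ge K,\qquad\text{or}\qquad
\text{(II)}\quad\prod_{j\in S(\alpha)\cap G}\widehat\lambda_j<\epsilon^{3D}.
\]

Second, consider type (I). For $j\notin G$ we have $H_j(r)\le3\epsilon$, so (\ref{holder}) gives
\begin{equation}\label{undet}
\iota_j\le C(\epsilon/\rho)^{1/D}.
\end{equation}
Define $t$ by $t^K=e^{-2B}\rho/20$. At most $B/t$ features have $\lambda_j>t$. The indices that involve such a feature outside $G$ therefore have $\pi$-mass at most $C\rho^{-1/K}(\epsilon/\rho)^{1/D}$, which is at most $1/20$ for large $C_1$. Every other index of type (I) has $\lambda^\alpha\le e^Bt^K$. By (\ref{coef}), these indices have $\pi$-mass at most $e^{2B}t^K/\rho=1/20$.

Third, consider type (II). For $j\in G$ we have $H_j(r)/2\le\widehat H_j(g)\le2H_j(r)$. By (\ref{holder}), we can choose $C_2$, and then a constant $A\ge3$, such that
\begin{equation}\label{weights}
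(\iota_j/A)^{2D}\le\widehat\lambda_j\le\iota_j/(2d)\le1/2,\qquad j\in G.
\end{equation}
Using $\log x\le x$ twice, and omitting terms of zero mass, we obtain the entropy inequality
\begin{align}
\sum_j\iota_j\log\frac A{\iota_j}
&=\sum_j\iota_j\log\frac{A\lambda_j}{\iota_j}+\sum_\alpha\pi(\alpha)\log\frac1{\lambda^\alpha}\notag\\
&\le AB+\sum_\alpha\pi(\alpha)\Big(L+\frac{\epsilon}{\lambda^\alpha}\Big)
\le AB+L+e^B\le1.05L.\label{entropy}
\end{align}
Here we used (\ref{coef}), $\epsilon\le\rho$, and finally $\epsilon\le c$. By (\ref{weights}) and (\ref{entropy}), the nonnegative function $\alpha\mapsto\sum_{j\in S(\alpha)\cap G}\log(1/\widehat\lambda_j)$ has $\pi$-integral at most $2.1DL$. It exceeds $3DL$ on indices of type (II), so these have $\pi$-mass at most $0.7$.

The new squared error is thus at most $(0.1+0.1+0.7)\rho$. This completes the induction and proves (a).

\medskip
\noindent\emph{Step 3: selection and cost.} If $j\notin S_0$, neither $g$ nor $r$ depends on $x_j$. Then $H_j(r)=0$, so $j\notin\widehat S$. Conversely, if $j\notin\widehat S$, then $I_j(f_0)=I_j(r)$ for the final residual. Inequality (\ref{undet}) also holds at termination, and it gives
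\[
I_j(f_0)\le C\rho^{1-1/D}\epsilon^{1/D}\le C\epsilon^{(K+1)/(K+D)}.
\]
This proves (b).

By (\ref{weights}) and (\ref{entropy}), the number of indices whose support is one of the sets $T$ in step (iii) is at most
\[
\epsilon^{-3D}\prod_{j\in G}(1+d\widehat\lambda_j)\le\epsilon^{-3D}\exp\Big(\frac12\sum_j\iota_j\Big)\le\epsilon^{-3D-1}.
\]
Since $\widehat\lambda_j\le1/2$, these sets have size $O(L)$ and their family is closed under taking subsets. After the weights are sorted, depth-first search lists them at constant cost per set. Each round adds at most $Cp^k\epsilon^{-3D-1}$ indices. Storing an index, estimating its coefficient and updating the $n$ fitted values cost $O(nL)$. The scores cost $O(np)$ per round, and there are $O(L)$ rounds. This proves (c) and the bound on the number of queries.

\medskip
\noindent\emph{Step 4: two perturbations.} Suppose that the marginal laws are unknown. The Gram matrices of the fixed bases have eigenvalues bounded below, by (C3). With probability at least $1-1/(2p)$, all their empirical versions are within $C\epsilon_n$. The empirical univariate bases are then uniformly within $C\epsilon_n$ of the true ones. By telescoping, each $\psi_\alpha$ changes by at most $C|\alpha|(3\Gamma/4)^{|\alpha|}\epsilon_n\le C\Gamma^{|\alpha|}\epsilon_n$. By (\ref{coef}), each shrunken $g$ changes uniformly by at most $C\epsilon_n$. As $\Pn Y^2\le C$, the bounds (\ref{acc}) persist with a larger $C_0$, and so do all conclusions.

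Finally, suppose only that $\sup|f_0-f|\le C\epsilon_n$ for some $f\in\FB$. Then $E(Y\psi_\alpha)$ and $E\{(Y-g)^2\zeta_{ja}\}$ are within $C\epsilon_n$ of $E(f\psi_\alpha)$ and $E\{(f-g)^2\zeta_{ja}\}$. Thus (\ref{acc}) holds with $f$ in place of $f_0$, and (a) and (c) remain valid. \qed

\section{Proof of Theorem 4}

Again put $K=k+1$. All features below are independent and uniform. We use an odd function $\varphi$ with $|\varphi|\le1$ and a finite list $\mathcal D\subset V$ of odd and even functions. For a spline kernel, take $\varphi(x)=x$ and $\mathcal D=\{x,\dots,x^D\}$. For the Gaussian kernel, put $z=(1+x^2)^{1/2}$ and
\[
\varphi=\frac{2x\sin^2z}{z^2},\qquad\eta_1=1-\frac{2\sin^2z}{z^2},\qquad\eta_2=\frac{2\sin z\cos z}{z}.
\]
Direct calculation gives $\varphi^2+\eta_1^2+\eta_2^2=1$. Take $\mathcal D=\{\varphi,\varphi^2,\varphi\eta_1,\varphi\eta_2\}$. These functions are entire, of exponential type, and square integrable on $\mathbb R$. By the Paley--Wiener theorem their Fourier transforms have compact support, so they belong to every Gaussian RKHS. In the Gaussian case, we read $N^{-D}$ as zero.

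The first lemma constructs a sum of squares that is almost unaffected by any $k$ features.

\begin{lemma}
For all large $N$ there are pairs $(s_l,w_l)$, $l=1,\dots,m_0$, with $m_0\le C$, that have the following properties. Each $s_l$ is a combination of odd members of $\mathcal D$ with coefficients $O(N^{-1/2})$. Each $w_l-1$ is a combination of even members with coefficients $O(N^{-1})$. The function
\[
Q(x_1,\dots,x_N)=\sum_l\sum_{j=1}^Ns_l(x_j)^2\prod_{i\ne j}w_l(x_i)^2
\]
satisfies $1\le EQ\le2$ and $|E(Q\mid X_T)-EQ|\le CN^{-D}$ whenever $|T|\le k$.
\end{lemma}

\begin{proof}
For $D=1$, take the single pair $s=(3/N)^{1/2}x$, $w=1$. Otherwise let $m=\lfloor D/2\rfloor$ for splines and $m=1$ for the Gaussian kernel. Put $u=\varphi^2/N$ and $w_t=(1-tu)^m$ for $0<t\le N$. Then $-\partial_tw_t^2=2mu(1-tu)^{2m-1}$. We first express this derivative, up to a remainder, as a sum of squares of odd functions.

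For splines, the polynomial $\sigma(y)=(1-y)^{2m-1}+y^{D-1}$ is nonnegative on $\mathbb R$. For even $D$, it equals $y^{D-1}-(y-1)^{D-1}$. For odd $D$, both terms are nonnegative when $y\le1$, and $y^{D-1}>(y-1)^{D-2}$ when $y>1$. Its degree is at most $2\lfloor(D-1)/2\rfloor$, so $\sigma=\sigma_1^2+\sigma_2^2$ with real polynomials of degree at most $\lfloor(D-1)/2\rfloor$. The functions $s_{t,i}=(2m/N)^{1/2}x\,\sigma_i(tu)$ are odd polynomials of degree at most $D$, and
\begin{equation}\label{sos}
\sum_is_{t,i}^2=-\partial_tw_t^2+2mt^{D-1}u^D.
\end{equation}
For the Gaussian kernel,
\[
-\partial_tw_t^2=\frac2N\Big\{\Big(1-\frac tN\Big)\varphi^2+\frac tN(\varphi\eta_1)^2+\frac tN(\varphi\eta_2)^2\Big\},
\]
so (\ref{sos}) holds with three odd functions and no remainder.

Next we average over $t$. Let $\mu_N(t)=(Ew_t^2)^{N-k}$. This polynomial converges to $e^{-bt}$, where $b=2mE\varphi^2>0$, uniformly on compact subsets of $\mathbb C$. Let $t_0,\dots,t_{2mk}>0$ be the Gauss--Laguerre nodes for the weight $e^{-bt}$. We seek numbers $\omega_\nu$ such that
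\begin{equation}\label{quad}
-\sum_\nu\omega_\nu(\mu_NR)'(t_\nu)=R(0)\qquad\text{for all polynomials $R$ of degree at most $2mk$}.
\end{equation}
This is a square linear system. Its limit as $N\to\infty$ is nonsingular, because $R\mapsto bR-R'$ is a bijection and the nodes are distinct. The limiting system has a strictly positive solution, because the quadrature has positive weights and is exact for $\int_0^\infty(bR-R')e^{-bt}dt=R(0)$. Hence (\ref{quad}) has a positive, bounded solution for all large $N$.

Take the pairs $(\omega_\nu^{1/2}s_{t_\nu,i},w_{t_\nu})$. Their coefficients have the required sizes. By (\ref{sos}) and the product rule,
\[
Q=-\sum_\nu\omega_\nu\,\partial_t\prod_jw_t(x_j)^2\Big|_{t=t_\nu}+Q_1 .
\]
Here $Q_1=0$ for the Gaussian kernel, and for splines
\[
Q_1=2m\sum_\nu\omega_\nu t_\nu^{D-1}\sum_ju(x_j)^D\prod_{i\ne j}w_{t_\nu}(x_i)^2 .
\]
If $|T|=k$, apply (\ref{quad}) to $R(t)=\prod_{j\in T}w_t(x_j)^2$. It shows that $E(Q-Q_1\mid X_T)=1$, and the same follows for smaller $T$. Finally, $0\le Q_1\le CN^{1-D}$, and changing one coordinate changes $Q_1$ by at most $CN^{-D}$.
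\end{proof}

The second lemma combines $K$ copies of this construction into one function, with signs that cancel all cross terms. The signs are those of a graph state built from a maximum distance separable code, a device from quantum information \citep[see][]{helwig}.

\begin{lemma}
For every large power of two $N$, there is a function $f\in\FB$ of $KN$ features, with $|f|\le1/2$, such that:
\begin{enumerate}
\item[(i)] $cN^{-K}\le\|f\|^2\le CN^{-K}$, $Ef^8\le CN^{-4K}$, and each of the $KN$ features has importance at least $\|f\|^2/N$;
\item[(ii)] if $|T|\le k$, the law of $f$ given $X_T$ is symmetric about zero, and $|E(f^2\mid X_T)-Ef^2|\le CN^{-K}N^{-D}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mathbb F$ be the field with $N$ elements, and let $\chi:\mathbb F\to\{\pm1\}$ be a nontrivial additive character. Choose distinct $z_0,\dots,z_K\in\mathbb F$ and put
\[
A_{ab}=(z_a+z_b)^{-1}\quad(a\ne b),\qquad
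\xi(v_0,\dots,v_K)=\chi\Big(\sum_{a<b}A_{ab}v_av_b\Big).
\]
Arrange the features in $K$ groups $(x_{aj})_{j\in\mathbb F}$, $a=1,\dots,K$. Assign distinct elements $v_0(l)\in\mathbb F$ to the labels $l\in\{1,\dots,m_0\}^K$. Define
\[
F=\sum_l\sum_{v_1,\dots,v_K\in\mathbb F}\xi\{v_0(l),v_1,\dots,v_K\}\prod_{a=1}^K\Big\{s_{l_a}(x_{av_a})\prod_{j\ne v_a}w_{l_a}(x_{aj})\Big\}.
\]

\emph{Conditional moments.} Let $|T|\le k$. Some group does not meet $T$, and reversing the signs of its features changes $F$ to $-F$. This proves the symmetry.

Expand $F^2$ as a sum over pairs of terms, with vectors $v,v'\in\mathbb F^{K+1}$ that include the coordinate $v_0$. Fix the two labels and the difference $\delta=v+v'\ne0$. We show that the sum of the corresponding terms has conditional mean zero.

Let $J=\{a\ge1:\delta_a\ne0\}$. For $a\in J$, the product of the two terms is odd in each of $x_{av_a}$ and $x_{av_a'}$. Its conditional mean therefore vanishes unless both features lie in $T$. We may thus assume that every group in $J$ contains at least two members of $T$. The set $U$ of groups that do not meet $T$ is then disjoint from $J$, and
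\[
|U|\ge K-(k-|J|)=|J|+1 .
\]
For $a\in U$ we have $v_a=v_a'$, and the mean of the factor from group $a$ does not depend on $v_a$. Moreover,
\[
\xi(v)\xi(v+\delta)=\xi(\delta)\,\chi\Big(\sum_av_a\sum_{b\ne a}A_{ab}\delta_b\Big).
\]
Summing over $(v_a)_{a\in U}$ gives zero unless $\sum_{b\in J\cup\{0\}}A_{ab}\delta_b=0$ for all $a\in U$. The matrix of this system is a Cauchy matrix with at least as many rows as columns, so it is injective. This would force $\delta=0$, and the cancellation follows.

Only the diagonal terms remain. Writing $Q_{(a)}$ for $Q$ evaluated on group $a$, we get
\begin{equation}\label{diag}
E(F^2\mid X_T)=\prod_{a=1}^KE(Q_{(a)}\mid X_T)=(EQ)^K+O(N^{-D}),\qquad EF^2=(EQ)^K .
\end{equation}

\emph{Importance and eighth moment.} The importance of $x_{aj}$ is at least the squared norm of the part of $F$ that is odd in $x_{aj}$. This part consists of the terms with $v_a=j$. In its squared norm, cross terms with different $(v_1,\dots,v_K)$ vanish by parity. Those with different labels vanish on summing over $v_b$ for any other group $b$. The diagonal terms give $(EQ)^K/N$.

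Given the absolute values of the features, $F$ is a multilinear polynomial of degree $K$ in independent signs, with $N^K$ coefficients of size $O(N^{-K/2})$. The $L_8$-norm of such a polynomial is at most $7^{K/2}$ times its $L_2$-norm \citep[Theorem 9.21]{odonnell}. Hence $EF^8\le C$.

\emph{Kernel norm.} Give each of the $KN$ features the weight $\ell=B/(KN)\le1/2$. Since $\mathcal D\subset V$, we have $c\sum_{\phi\in\mathcal D}\phi\otimes\phi\preceq1+\kappa$. Therefore
\[
1+\ell\kappa\succeq(1-\ell)\Big(1+c\ell\sum_{\phi\in\mathcal D}\phi\otimes\phi\Big),
\]
and $(1-\ell)^{-KN}\le e^{2B}$. Fix a label $l$, and expand its terms in products of members of $\{1\}\cup\mathcal D$. Different $(v_1,\dots,v_K)$ use disjoint sets of products, because their odd factors occupy different positions. The squared kernel norm of the sum with label $l$ is thus at most
\[
e^{2B}N^K\Big(\frac{C}{N\ell}\Big)^K\Big(1+\frac{C}{N^2\ell}\Big)^{KN}\le CN^K .
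\]
The number of labels is bounded, so $\|F\|_\lambda\le CN^{K/2}$. For a small constant $a_0$, the function $f=a_0N^{-K/2}F$ has kernel norm at most $e^{-B/2}/2$. Hence $f\in\FB$ and $|f|\le1/2$. The other assertions follow from (\ref{diag}) and the bounds above.
\end{proof}

The last lemma is the usual correlation argument for statistical queries \citep{feldman}. We include the proof to track the number of queries.

\begin{lemma}
Let the conditional law of $Y$ depend on $q>k$ features, with conditional mean $f\ne0$, and let $\Lambda$ be the likelihood ratio of $(X,Y)$ with respect to $P_0$. Suppose that $\|\Lambda-1\|_{L_2(P_0)}^2\le\Delta$ and that, for all $|T|\le k$,
\[
E(f\mid X_T)=0,\qquad\|E_0(\Lambda\mid X_T,Y)-1\|_{L_2(P_0)}\le\tau/2 .
\]
Let $p\ge4q^2$, and let an algorithm make at most $\tau^2(p/2q)^K/(20\Delta)$ queries. Then there are a placement of the $q$ features among the $p$ coordinates and an oracle such that, with probability at least $3/4$, $\widehat S$ is not the set of their positions and $\|\widehat f-f\|\ge\|f\|/2$.
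\end{lemma}

\begin{proof}
Choose a prime $p_0\in[p/(2q),p/q]$, so that $p_0\ge2q\ge4$. Index $qp_0$ of the coordinates by $\{1,\dots,q\}\times\mathbb F_{p_0}$. For each polynomial $R$ of degree at most $k$ over $\mathbb F_{p_0}$, place feature $i$ at $(i,R(i))$. This gives $p_0^K$ placements, any two of which share at most $k$ coordinates. All have the same $P_0$.

Under $P_0$, the ratios $\Lambda_R$ and $\Lambda_{R'}$ are independent given $Y$ and the shared coordinates. Hence $|E_0(\Lambda_R-1)(\Lambda_{R'}-1)|\le\tau^2/4$ for $R\ne R'$. In the same way, the regression functions $f_R$ are orthogonal.

Let $\phi$ have unit norm in $L_2(P_0)$, and suppose that $|E_R\phi-E_0\phi|>\tau$ for $m$ placements. Add the corresponding functions $\Lambda_R-1$ with suitable signs and apply the Cauchy--Schwarz inequality. This gives $m^2\tau^2\le m\Delta+m^2\tau^2/4$, so $m\le4\Delta/(3\tau^2)$.

Let the oracle return $E_0\phi$ whenever this is allowed, and the true mean otherwise. Fix the random seed of the algorithm, and consider the run in which every answer is $E_0\phi$. This is the actual run for all but a fraction $1/15$ of the placements. Its set $\widehat S$ is correct for at most one placement. Its function $\widehat f$ is within $\|f\|/2$ of at most one $f_R$, by orthogonality. Since $1/15+2/p_0^K<1/4$, averaging over the seed and the placement completes the proof.
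\end{proof}

We now apply Lemma 3 to the function of Lemma 2, with $q=KN$. Under (\ref{three}), the probabilities are bounded below and are affine in $f$ and $f^2$. Lemma 2 therefore gives, for $|T|\le k$,
\begin{equation}\label{lr}
\|\Lambda-1\|_{L_2(P_0)}^2\le CN^{-K},\qquad
\|E_0(\Lambda\mid X_T,Y)-1\|_{L_2(P_0)}\le CN^{-K}N^{-D}.
\end{equation}
For splines, choose the smallest power of two $N$ to which Lemma 2 applies and for which the second bound is at most $\tau/2$. Then $N\le C\tau^{-1/(K+D)}$. For the Gaussian kernel the second bound is zero, and we take $N$ to be a constant. In both cases $p\ge C/\tau$ implies $p\ge4q^2$, and the number of queries allowed in Lemma 3 is at least $c\tau^2p^K$. The stated bounds on the error and the importances follow from Lemma 2(i).

It remains to treat standard normal noise when $D\le K$. Relative to the standard normal law, the density of $Y$ given $X$ is $e^{yf-f^2/2}=1+O(e^{|y|}|f|)$. By the symmetry in Lemma 2(ii), its density given $X_T$ is
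\[
E\{\cosh(yf)e^{-f^2/2}\mid X_T\}=1+\tfrac12(y^2-1)E(f^2\mid X_T)+O\{e^{|y|}E(f^4\mid X_T)\}.
\]
Taking $T=\emptyset$ on the left shows that the marginal density is at least $e^{-1/8}$. Thus (\ref{lr}) holds, with an additional term $C(Ef^8)^{1/2}\le CN^{-2K}$ in the second bound. This term is at most $CN^{-K-D}$ because $D\le K$, and the same conclusion follows. \qed

\end{document}
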